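# PARTIALLY FUNCTIONAL LINEAR QUANTILE REGRESSION WITHOUT REPLICATES UNDER ROUGH NON-GAUSSIAN MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrections for correlated measurement error in a functional covariate usually require replicates, and the available rate for functional quantile regression with Gaussian errors is logarithmic. We consider one contaminated curve per subject. The error is an unknown pointwise transformation of a Gaussian process that has an unknown correlation function and is rougher than the covariate. For additive errors with an analytic transformation, we prove that the joint law of the response and the true covariate is identified whenever the marginal error distributions are not normal. Signal-dependent errors are identified under a separation condition. For a class of additive errors whose normal Q–Q plots have at most one inflection point, including Laplace and log-normal errors, we construct an estimator that uses only known regularity exponents. On a sufficiently dense grid of polynomial size, it attains the error-free minimax rate for the functional coefficient and is root-$n$ normal for the parametric coefficients. In a model with a known error law, the critical grid size for root-$n$ estimation is $n^{1/2+o(1)}$.

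**Key words and phrases:** Functional measurement error, Gaussian copula, identification, minimax rate, quadratic variation, quantile regression.

## 1. Introduction

A wearable device records a long and finely sampled curve for each participant. The curve differs from the participant's true activity pattern by an error that persists over time, so smoothing does not remove it. Studies of obesity ask how the true pattern affects the quantiles of an outcome, and what effect an intervention has after adjustment for that pattern.

Zhang et al. (2023) formulated this as a partially functional linear quantile regression with a function-valued measurement error. They extended the corrected loss of Wang, Stefanski and Zhu (2012), taking the error to be a Gaussian process and estimating its covariance from replicated curves. Their rate for the functional coefficient is a power of $1/\log n$, whereas the error-free rate of Kato (2012) is a power of $1/n$. They left Laplace, multiplicative and other non-Gaussian errors open.

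Other corrections also use side information, such as instruments (Tekwe et al. (2019)) or repeated curves (Qin et al. (2026)). An exception is Chakraborty and Panaretos (2017), who treat mean regression from single curves when the covariate has finite rank and analytic eigenfunctions and the error covariance is banded. For scalar covariates, Reiersøl (1950) and Schennach and Hu (2013) obtain identification without side information. They need a regression error that is independent of the covariate, which excludes the heterogeneous effects that motivate quantile regression.

We show that a non-Gaussian error process can supply the side information itself. We assume that the error has a Gaussian copula and is rougher than the covariate. Its marginal distributions and its correlation function are unknown. There are three main results.

1. For additive errors with analytic normal Q–Q plots, one curve per subject identifies the joint law of the response and the true covariate, provided that the marginal errors are not normal. No regression model is needed. Signal-dependent errors are identified within a class defined by a separation condition.
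2. For additive errors satisfying a shape condition, a feasible estimator attains Kato's error-free rate on a dense grid. Apart from the intercept, its parametric part has the same normal limit as if the covariate were observed.
3. A polynomially growing grid is necessary for root-$n$ estimation. We find the exact exponent in a model with a known error law.

It is classical that quadratic variation reveals local scale (Florens-Zmirou (1993); Istas and Lang (1997)). It can also expose a hidden state in a known filtering model (Crisan, Kouritzin and Xiong (2009)), or a deformation of a random field (Anderes and Chatterjee (2009)). In our problem, the map from local scale to the hidden error is unknown and changes with time. It must be learned from subjects whose true curves are never observed, and the remaining error must be small enough for an ill-posed regression.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, Section 5 checks the assumptions in examples, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

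## 2. Background and Notation

Let $Y$ be a scalar response, $X$ a random function on $[0,1]$, and $\mathbf Z\in\mathbb R^p$ a vector of error-free covariates whose first entry is one. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. At one fixed level $\tau\in(0,1)$, the model is

$$Y=\mathbf Z^T\theta_0+\langle\beta_0,X\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid X,\mathbf Z)=\tau.\tag{2.1}$$

In place of $X$ we observe a single surrogate

$$W(t)=g(t,X(t),G(t)),\qquad \int g(t,x,z)\,d\Phi(z)=x.\tag{2.2}$$

Here $G$ is a Gaussian process with standard normal marginals, $\Phi$ is the standard normal distribution function, and $g$ increases in $z$. Thus $g(t,x,\cdot)$ is the normal Q–Q plot of $W(t)$ given $X(t)=x$, and the integral condition says that the surrogate is unbiased. Both $g$ and the correlation function of $G$ are unknown. The error is *additive* if

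$$W(t)=X(t)+U(t),\qquad U(t)=u(t,G(t)),\qquad EU(t)=0.\tag{2.3}$$

In this case, $U(t)$ is normal exactly when $u(t,\cdot)$ is affine.

Identification refers to the law of $(Y,\mathbf Z,W)$, with $W$ a continuous curve. Estimation uses $n$ subjects, each observed at $t_l=l/L$ for $l=0,\dots,L$.

## 3. The Proposed Method

Consider (2.3). Suppose that the increments of $G$ over a short lag $h$ have standard deviation about $\sigma(t)h^H$, and that $X$ is smoother. The increments of $W$ then have local scale

$$V(t)=\sigma(t)\,u_z(t,G(t)),$$

where the subscript denotes a partial derivative. This scale is observable and does not involve $X$.

If the Q–Q plot is strictly convex or strictly concave, $V(t)$ determines $U(t)$. If it has one inflection point, we also need to know whether $V$ and $W$ move locally in the same direction. Both features are independent of $X$. Hence, when $EX=0$, the regression of $W(t)$ on these features across subjects equals $U(t)$. The method estimates this regression and subtracts it from $W$.

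### 3.1. Implementation

Put $\ell=\exp\{(\log n)^{3/4}\}=n^{o(1)}$, $N=\lceil\log^2n\rceil$ and $K=\lceil L^{2H/(2H+1)}\rceil$. The bandwidth $h$ is a multiple of $1/L$, and $q$ is the shape exponent in (A4) below. For a function $w$ on the grid, define

$$\hat V[w](t)=L^H\Big[\frac1K\sum_{j=1}^K\Big\{w\Big(t+\frac jL\Big)-w\Big(t+\frac{j-1}L\Big)\Big\}^2\Big]^{1/2}.$$

For a grid point $t\le1/2$, let $s_j=t+jh$ and

$$V_j^*=\hat V[W](s_j)+\ell^{-1}h^{qH}\zeta_j\quad(0\le j\le N),\qquad W_j^*=W(s_j)-W(t)+\ell^{-1}h^H\zeta_j'\quad(1\le j\le N).\tag{3.1}$$

The $\zeta_j$ and $\zeta_j'$ are independent simulated standard normal variables. They mask the small trace that $X$ leaves in the increments. For $t>1/2$, time is reversed in these definitions. Let $j^*$ maximize $|W_j^*|$, and set

$$S=\operatorname{sign}\{W^*_{j^*}(V^*_{j^*}-V^*_0)\},\qquad T(t)=(V_0^*,S).$$

Let $\mathcal F$ consist of the functions $\psi(v,\pm1)=\psi_\pm(v)$ for which each $\psi_\pm$ is continuous, piecewise linear, and constant outside its extreme knots. We allow at most $n^{1/5}\log^2n$ knots, with knots and knot values in $n^{-2q}\mathbb Z\cap[-\ell,\ell]$.

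Split the subjects into three folds of equal size, up to rounding.

**Step 1.** On the first fold, for each grid point $t$, choose $\hat\psi_t\in\mathcal F$ to minimize $\sum_i\{W_i(t)-\psi(T_i(t))\}^2$. For the other subjects, put $\hat U_i(t)=\hat\psi_t(T_i(t))$ and $X_i^\circ(t)=W_i(t)-\hat U_i(t)$. Extend both as constants on each $[t_l,t_{l+1})$.

**Step 2.** On the second fold, compute the span $\mathcal S$ of the first $m$ eigenfunctions of the sample covariance of the $X_i^\circ$.

**Step 3.** On the third fold, let $\hat X_i$ be $X_i^\circ$ plus the fold average of the $\hat U_i$. With $\rho_\tau(y)=y\{\tau-I(y\le0)\}$, minimize

$$\sum_i\rho_\tau\big(Y_i-\mathbf Z_i^T\theta-\langle b,\hat X_i\rangle\big)\quad\text{over }\theta\in\mathbb R^p,\ b\in\mathcal S.$$

The estimator $(\hat\theta,\hat\beta)$ is the average over the three cyclic rotations of the folds, as in cross-fitting (Chernozhukov et al. (2018)). Step 1 can be solved by dynamic programming, and Step 3 is an ordinary linear quantile regression.

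## 4. Theoretical Properties

The letters $c$ and $C$ denote positive constants that may change from line to line. For a function $x$, $\|x\|_\gamma$ is the supremum norm plus the $\gamma$-Hölder seminorm. For a random variable $D$, $|D|_k=(E|D|^k)^{1/k}$.

**(A1)** The subjects are i.i.d., and $G$ is independent of $(Y,X,\mathbf Z)$. The process $G$ is continuous, centered and Gaussian, with unit variance. There are $H\in(0,3/4)$ and a positive Lipschitz function $\sigma$ such that $\nabla_hG(t)=G(t+h)-G(t)$ satisfies
$$|\operatorname{Var}\nabla_hG(t)-\sigma^2(t)h^{2H}|\le Ch^{3H},\qquad|\operatorname{Cov}\{\nabla_hG(t),\nabla_hG(t+jh)\}|\le Ch^{2H}j^{2H-2}$$
for all $h>0$ and integers $j\ge1$ for which the times lie in $[0,1]$.

**(A2)** For some $\gamma\in(H,1]$, $\|X\|_\gamma<\infty$ almost surely.

**(A3)** The process $X$ takes values in an open interval $\mathcal I$, and $E|W(t)|<\infty$. On $[0,1]\times\mathcal I\times\mathbb R$, $g$ is real analytic in $z$ and $g_z>0$. The function $g$ and all its $z$-derivatives are locally Lipschitz in $(t,x,z)$.

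Assumption (A1) does not require stationarity, a Markov property, or a banded covariance.

A *representation* of the law of $(Y,\mathbf Z,W)$ is a model of the form (2.2) that satisfies (A1)–(A3) and produces that law. Different representations may have different $g$, $H$, $\gamma$ and correlation functions. Call a representation *separating* if there are no $t$, $x\ne x'$ and $a\in\mathbb R$ such that

$$g(t,x',z)=g(t,x,z+a)\quad\text{for all }z.\tag{4.1}$$

**Theorem 1.**

*(a) Suppose that the law of $(Y,\mathbf Z,W)$ has an additive representation in which $U(t)$ is not normal for a dense set of $t$. Then all its additive representations have the same law of $U$ and the same law of $(Y,\mathbf Z,X)$.*

*(b) In all separating representations of a given law of $(Y,\mathbf Z,W)$, the curve $X$ is almost surely the same function of $W$. In particular, they have the same law of $(Y,\mathbf Z,X)$.*

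*(c) Suppose that $g$ does not depend on $t$ and that constants belong to the Cameron–Martin space of $G$. If the error is additive and normal, there is another additive representation with a different law of $X$. If (4.1) holds, the constant signals $x$ and $x'$ give equivalent laws for $W$, so they cannot be distinguished with certainty even when the error model is known.*

**Remark 1.** Part (a) reverses the roles in Reiersøl's theorem: it is the error that must be non-normal, and the dependence of $Y$ on $(X,\mathbf Z)$ is arbitrary. It applies even when individual curves cannot be recovered. For example, $u(z)=z+\frac12\sin z$ is covered by (a), although it satisfies (4.1). In part (b), unbiasedness labels the latent values, as it does in Hu and Schennach (2008), but no instrument is used.

For estimation, we replace analyticity by a shape condition. Let $\Lambda(z)=Ce^{C|z|}$.

**(A4)** The error is additive, and $u(t,\cdot)$ is continuously differentiable, with $|u|\le\Lambda$ and $\Lambda^{-1}\le u_z\le\Lambda$. Both $u$ and $u_z$ are Lipschitz in $t$ with constant $\Lambda(z)$. There are $q\in[1,1/H]$ and points $z_0(t)\in\mathbb R\cup\{\infty\}$ such that $u(t,\cdot)$ is $C^3$ away from $z_0(t)$. With $k=u_{zz}/u_z$ and $d=\min(1,|z-z_0(t)|)$,
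$$\Lambda^{-1}d^{q-1}\le|k|\le\Lambda d^{q-1},\qquad|k_z/k|\le\Lambda/d\qquad(z\ne z_0(t)).$$
If $z_0(t)$ is finite, $k$ changes sign there.

**(A5)** $EX=0$ and $E\exp(c\|X\|_\gamma)<\infty$.

We require the grid and the bandwidth to satisfy

$$L\le n^C,\qquad\ell\{L^{-H/(2H+1)}+L^{H-\gamma}\}\le h^{qH}\le n^{-c},\tag{4.2}$$

and we define

$$\delta_n=\ell^4\big(n^{-2/5}+h^H+h^{\gamma-H}+L^{H-\gamma}h^{-qH}\big).$$

**Theorem 2.** *Assume (A1), (A2), (A4), (A5) and (4.2), and put $B=1+\|X\|_\gamma$. With probability tending to one, the first fold is such that, for a subject outside it,*
$$E(\|X^\circ-X\|^2\mid X)\le\delta_n^2B^2,\qquad\|E(X^\circ-X\mid X)-E(X^\circ-X)\|\le\delta_n^2B^2.$$
*All expectations are conditional on the first fold.*

Thus the remaining error has size $\delta_n$, but its conditional mean varies with $X$ only at order $\delta_n^2$. This is why a nonparametric first step is compatible with root-$n$ inference.

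Let $\mathcal K$ be the covariance operator of $X$, with decreasing eigenvalues $\kappa_j$ and a complete orthonormal system of eigenfunctions $\phi_j$.

**(A6)** $\kappa_j\asymp j^{-\alpha}$ and $|\langle\beta_0,\phi_j\rangle|\le Cj^{-\nu}$, where $\alpha>1$ and $\nu>\alpha/2+1$.

**(A7)** $E|\mathbf Z|^4<\infty$. Every $D=\mathbf Z^Ta+\langle v,X\rangle$ satisfies $|D|_4\le C|D|_2$ and $|D|_2^2\ge c(|a|^2+\langle v,\mathcal Kv\rangle)$.

**(A8)** The conditional density $f(y\mid X,\mathbf Z)$ of $\varepsilon$ is uniformly bounded and uniformly Lipschitz in $y$, and $f_0=f(0\mid X,\mathbf Z)\ge c$.

**Theorem 3.** *Assume the conditions of Theorem 2 and (A6)–(A8). If $\delta_n^2=o(n^{-1/2})$ and $m\asymp n^{1/(\alpha+2\nu)}$, then*
$$\|\hat\beta-\beta_0\|^2=O_p\big(n^{-(2\nu-1)/(\alpha+2\nu)}+m^{2\alpha}\delta_n^4\big).$$
*The second term can be dropped if $\delta_n^4=O(m^{1-\alpha}/n)$, and in particular if $\delta_n^2=O(n^{-3/4})$.*

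**Remark 2.** The first term is the minimax rate when $X$ is observed (Hall and Horowitz (2007); Kato (2012)). It cannot be improved here, because $W$ can be simulated from $X$. For any admissible $H$, $\gamma$ and $q$, taking $L$ to be a large enough power of $n$ allows $\delta_n^2=n^{-4/5+o(1)}$, so the rate is attained.

For the parametric part, we need a density-weighted version of the usual projection condition.

**(A9)** There are functions $\chi_1,\dots,\chi_p$ with $|\langle\chi_i,\phi_j\rangle|\le Cj^{-\nu}$ such that $Z_i^*=Z_i-\langle\chi_i,X\rangle$ satisfies $E(f_0Z_i^*X)=0$.

Put $\mathbf M=E(f_0\mathbf Z^*\mathbf Z^{*T})$, $\boldsymbol\Omega=\tau(1-\tau)E(\mathbf Z^*\mathbf Z^{*T})$ and $\iota=(1,0,\dots,0)^T$.

**Theorem 4.** *Under the conditions of Theorem 3 and (A9),*
$$\sqrt n(\hat\theta-\theta_0)\to N\big(0,\ \mathbf M^{-1}\boldsymbol\Omega\mathbf M^{-1}+\operatorname{Var}\langle\beta_0,U\rangle\,\iota\iota^T\big)$$
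*in distribution. Apart from the intercept, this is the limit obtained when Steps 2 and 3 use the true curves.*

**Remark 3.** If $\gamma=1$ and $H\le1/2$, the smallest $h$ allowed by (4.2) gives
$$\delta_n^2=n^{o(1)}\big[n^{-4/5}+L^{-2H/\{q(2H+1)\}}\big].$$
For Laplace or log-normal errors with $H=1/2$, Theorem 4 therefore needs $L\ge n^{1+c}$, and the minimax rate needs $L\ge n^{1+c}m^{\alpha-1}$. Here $c$ can be arbitrarily small. At the same $m$, the sampling assumption of Zhang et al. (2023) requires $L$ to be at least of order $nm^{2\alpha}$, which is more demanding.

The last result shows that some polynomial growth of $L$ is unavoidable.

**Theorem 5.** *Let $G$ have covariance $e^{-|t-s|}$, and let $\gamma=1$.*

*(a) Assume (A1), (A2) and (A4)–(A9), with $u$ known and free of $t$, and $z_0=\infty$. If $n^{1/2+c}\le L\le n^C$, Step 1 can be replaced by an explicit formula for which the conclusions of Theorems 3 and 4 hold with $\delta_n^2=\ell/L$.*

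*(b) There is such a function $u$ with the following property whenever $L\ge n^c$. For large $n$, two models satisfy those assumptions with constants free of $n$, share the law of $(X,\mathbf Z,U)$, and have values of $\theta_0$ at distance at least $c/(L\log n)$. The total variation distance between their samples tends to zero, even with any fixed number of independent replicates.*

*(c) For the Gaussian error $u(z)=z$, which violates (A4), the statement in (b) holds for every $L$, with distance $c/\log n$.*

**Remark 4.** For the error law in (b), root-$n$ estimation is possible when $L\ge n^{1/2+c}$. It is not possible uniformly when $L=o(n^{1/2}/\log n)$. Part (c) is the familiar barrier of normal deconvolution (Fan (1991)) and is included for comparison. Root-$n$ limits under normal errors have been reported under other conditions (Zhang et al. (2023, Theorem 2); Li, Ma and Wang (2026)). By (c), no such rate holds uniformly in the present model over the densities allowed by (A8).

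## 5. Examples

**Correlation functions.** The correlation $\exp(-a|t-s|^{2H})$ satisfies (A1), because its second derivative is $O(|t-s|^{2H-2})$. Let $G_1$ have this correlation with $H\le1/2$. Let $G_2$ be an independent centered Gaussian process with unit variance and any $C^2$ covariance. Then $(G_1+G_2)/\sqrt2$ also satisfies (A1). The error may therefore contain a smooth component of long range.

In the next two examples, $a>0$, $b>0$ and $z_0$ may be Lipschitz functions of $t$, and $u$ is centered.

**Laplace marginals.** Here $u=-a\operatorname{sign}(z)\log\{2-2\Phi(|z|)\}$. Let $\lambda=\Phi'/(1-\Phi)$, and let $R(z)=\lambda(z)-z$ be the normal mean residual life. Then $u_z=a\lambda(|z|)$ and $k=\operatorname{sign}(z)R(|z|)$. For $z\ge0$, we have $c/(1+z)\le R(z)\le1$ and $|R'(z)|\le1$. Thus (A4) holds with $q=1$ and $z_0=0$. This process is different from the elliptical multivariate Laplace law.

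**The Johnson (1949) system.** Its non-normal families are $ae^{bz}$ and its reflection, $a\sinh\{b(z-z_0)\}$, and $a\tanh\{b(z-z_0)\}$. The corresponding functions $k$ are $\pm b$, $b\tanh\{b(z-z_0)\}$ and $-2b\tanh\{b(z-z_0)\}$. The log-normal family satisfies (A4) with $q=1$ and $z_0=\infty$. The other two satisfy it with $q=2$ when $H\le1/2$.

**Signal-dependent errors.** The model $W=X+s(X)G$ is separating whenever $s$ is positive, locally Lipschitz and strictly monotone. This includes a variance proportional to the mean or to its square. Now consider $W=X\,M(G)$, with $X>0$, $EM(G(t))=1$, and $M$ analytic with $M>0$ and $M'>0$. It is separating unless $\log M$ is the sum of a linear and a periodic function. Theorem 1(b) applies without knowledge of $s$ or $M$, or of which form holds.

## 6. Discussion

Among the additive errors considered here, the Gaussian process is the obstruction to identification from single curves. Under the shape condition and on a dense grid, non-normal errors do not slow the estimation of the regression coefficients.

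The results have several limits. The local scale $\sigma(t)$ must be common to all subjects, and the error must be rougher than the covariate. Additional white noise and discrete counts are not covered. The tuning uses $H$, $\gamma$, $q$, $\alpha$ and $\nu$. For signal-dependent errors, we prove identification but no rate.

When the error law is unknown and $H=1/2$, $\gamma=q=1$, a gap remains between the necessary grid size $n^{1/2}$ and the sufficient size $n$. Finally, the results are asymptotic, and we have not studied finite-sample performance.

## Supplementary Material

We write $a\lesssim b$ for $a\le Cb$. We write $a\preceq b$, or $a=O^*(b)$, when $|a|\le\exp\{C(\log n)^{2/3}\}b$. Every positive power of $\ell$ eventually exceeds every such factor. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The operator $E_n$ averages over the fold in use.

Let $\xi$ be a vector of $j$ consecutive increments of $G$ of a common length $h$, divided by $h^H$, and let $\Sigma$ be its covariance matrix. Since $H<3/4$, (A1) gives $\|\Sigma\|_F^2\le Cj$ for the Frobenius norm. By Lemma 1 of Laurent and Massart (2000), for $x\ge1$, with probability at least $1-2e^{-x}$,

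$$-C\sqrt{jx}\le|\xi|^2-\operatorname{tr}\Sigma\le C\sqrt j\,x.\tag{S.1}$$

### S1. Proof of Theorem 1

**Lemma 1.** *Couple two representations so that they share $(Y,\mathbf Z,W)$, and mark the second with tildes. Define*
$$A_t(y)=g\big(t,X(t),G(t)+\sigma(t)y\big),\qquad y\in\mathbb R.$$
*Then, almost surely, $A_t=\tilde A_t$ for all $t$.*

*Proof.* Such a coupling is obtained by drawing the two sets of latent variables independently given $(Y,\mathbf Z,W)$.

Put $F_j(t)=A_t^{(j)}(0)=\sigma^j(t)\,\partial_z^jg(t,X(t),G(t))$. These functions are continuous, with $F_0=W$ and $F_1>0$. The paths of $G$ are Hölder of every order below $H$. By Taylor expansion, (A2) and (A3), there is $\gamma'>H$ such that, almost surely and uniformly in $s,t$,

$$F_j(t)-F_j(s)=\frac{F_{j+1}(s)}{\sigma(s)}\{G(t)-G(s)\}+O(|t-s|^{\gamma'}).\tag{S.2}$$

Take a dyadic interval $I$ and partition it with mesh $\Delta=2^{-i}$. By (A1), (S.1) and the Borel–Cantelli lemma, $\Delta^{1-2H}\sum(\nabla_\Delta G)^2\to\int_I\sigma^2$ almost surely, for all such $I$. Then (S.2) with $j=0$ gives
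$$\Delta^{1-2H}\sum(\nabla_\Delta W)^2\to\int_IF_1^2\in(0,\infty).$$
Hence $H=\tilde H$ and $F_1=\tilde F_1$. Moreover, on no interval is $W$ Hölder of an order above $H$.

Combining (S.2) for $j$ and for $0$ gives
$$F_j(t)-F_j(s)=\frac{F_{j+1}(s)}{F_1(s)}\{W(t)-W(s)\}+O(|t-s|^{\gamma'}).$$
Suppose that $F_j=\tilde F_j$, and subtract the corresponding expansion for $\tilde F_j$. If $F_{j+1}\ne\tilde F_{j+1}$ at some point, then $W$ is Hölder of an order above $H$ near that point, which is impossible. This is the uniqueness argument for derivatives along a truly rough path (Friz and Shekhar (2013)).

By induction, $A_t$ and $\tilde A_t$ have the same Taylor series at zero. Both are analytic on $\mathbb R$, so they are equal. ∎

*Part (a).* Fix $t$ such that $U(t)$ is not normal, and suppress it from the notation. The function $\varphi(y)=\sigma u_z(\sigma y)$ is continuous and not constant. Its periods therefore form a group $P\mathbb Z$ with $P\ge0$. Differentiating in Lemma 1 gives
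$$\varphi(G/\sigma+y)=\tilde\varphi(\tilde G/\tilde\sigma+y)\quad\text{for all }y.$$
Thus there is a constant $a$ such that $\tilde\varphi=\varphi(\cdot+a)$ and $G/\sigma-\tilde G/\tilde\sigma\in a+P\mathbb Z$ almost surely.

Take $\lambda=2\pi/P$ if $P>0$, and any $\lambda\ne0$ if $P=0$. Comparing characteristic functions gives
$$e^{-\lambda^2/(2\sigma^2)}=e^{i\lambda a}e^{-\lambda^2/(2\tilde\sigma^2)}.$$
It follows that $\sigma=\tilde\sigma$ and $a\in P\mathbb Z$. Therefore $u_z=\tilde u_z$, and centering gives $u=\tilde u$.

We also have $e^{i\lambda G/\sigma}=e^{i\lambda\tilde G/\sigma}$ almost surely. Multiplying these identities at two such times and taking expectations shows that $G$ and $\tilde G$ have the same correlation there. By density and continuity, $G$ and $\tilde G$ have the same law, and so do $U$ and $\tilde U$.

Now fix finitely many such times $t_j$. Let $\mathcal G$ be generated by the residues of $G(t_j)/\sigma(t_j)$ modulo $P(t_j)$, where a residue modulo zero is the variable itself. These residues agree almost surely with those of $\tilde G$. So $\mathcal G$ is independent of $(Y,\mathbf Z,X)$, and also of $(Y,\mathbf Z,\tilde X)$.

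The vectors $(U(t_j))_j$ and $(\tilde U(t_j))_j$ have the same conditional characteristic function given $\mathcal G$. Each $U(t_j)$ is a $\mathcal G$-measurable variable plus a constant multiple of $G(t_j)$, because a function with a periodic derivative is linear plus periodic. The conditional characteristic function is therefore almost surely entire, and so it is nonzero on a dense set.

Compute the conditional characteristic function of $(Y,\mathbf Z,(W(t_j))_j)$ in both representations and cancel this common factor. The laws of $(Y,\mathbf Z,(X(t_j))_j)$ and $(Y,\mathbf Z,(\tilde X(t_j))_j)$ then agree. Continuity of the paths completes the proof.

*Part (b).* Fix $t$. Let $\mathcal T$ be the $\sigma$-field of events $\{A_t\in\mathcal B\}$, where $\mathcal B\subset C(\mathbb R)$ is Borel and invariant under translations of the argument. Every such event depends only on $X(t)$.

Conversely, let $I\subset\mathcal I$ be compact. The set $\{g(t,x,z+\sigma(t)\,\cdot):x\in I,\ z\in\mathbb R\}$ is $\sigma$-compact and translation invariant. By separation, it contains $A_t$ exactly when $X(t)\in I$. Thus $X(t)$ generates $\mathcal T$, and unbiasedness gives
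$$X(t)=E\{W(t)\mid\mathcal T\}.$$
By Lemma 1, the right side is the same in both representations. Hence $X=\tilde X$ almost surely. The same argument applies to two copies of one representation drawn independently given $W$, and shows that $X$ is a function of $W$.

*Part (c).* For small $a>0$, the kernel $\operatorname{Cov}\{G(s),G(t)\}-a^2$ is positive semidefinite. We may therefore write $G=G'+a\zeta$, with $\zeta$ standard normal and independent of $G'$. The process $G'/(1-a^2)^{1/2}$ satisfies (A1). If $U=bG$, then $W=(X+ab\zeta)+bG'$ is a second additive representation. The last claim holds because constant shifts of $G$ have equivalent laws, by the Cameron–Martin theorem. ∎

### S2. Proof of Theorem 2

Put $z_n=(\log n)^{2/3}$ and $r=h^H$. By (4.2), $h\le r/\ell$ and $\ell r\to0$, and all windows fit in $[0,1]$ for large $n$. All bounds are uniform over the grid.

**Lemma 2.** *Outside an event of negligible probability, for all grid points $s,t$ and $0\le j\le N$,*
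$$\sup|G|\le z_n,\qquad|G(t)-G(s)|\le|t-s|^H\log n,\qquad\max_{i\le N}|G(s_i)-G(t)|\ge cr,$$
*and $|\hat V[U](s_j)-V(s_j)|\preceq r^q/\ell$.*

*Proof.* The first two bounds follow from Gaussian concentration and a union bound. For the third, apply the lower bound in (S.1) to the $N$ increments of length $h$, with $x$ a small multiple of $N$. At least one increment then exceeds $2cr$ in absolute value.

Next apply (S.1) to $K$ increments of length $1/L$, with $x=\log^2n$. Together with (A1), this gives
$$|\hat V[G](s)-\sigma(s)|\preceq K^{-1/2}+(K/L)^H.$$
By (A4) and the first two bounds, each increment of $U$ in this window equals $u_z(s,G(s))$ times the increment of $G$, up to $O^*\{L^{-H}(K/L)^H+L^{-1}\}$. Since $\hat V$ is a seminorm,
$$|\hat V[U](s)-V(s)|\preceq L^{-H/(2H+1)}+L^{H-1}\le r^q/\ell.\qquad∎$$

Fix a grid point $t$, and let $E_x$ denote expectation given $X=x$. Let $U^c$ and $X^c$ be $U(t)$ and $X(t)$ clipped to $[-\ell,\ell]$. The probability of clipping and all moments of the clipped parts are negligible. For $\psi\in\mathcal F$, put
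$$e_\psi=U^c-\psi(T(t)),\qquad v_\psi^2=E_0e_\psi^2.$$

**Lemma 3.** *Some $\psi^*\in\mathcal F$ satisfies $v_{\psi^*}\preceq\ell r+n^{-2/5}$.*

*Proof.* Take $X=0$. Work on the event of Lemma 2, with all simulated variables in (3.1) bounded by $\log n$. The complement contributes negligibly to $v_\psi^2$.

*The sign.* Write $z=G(t)$, $y_j=G(s_j)$ and $w(y)=\sigma(t)u_z(t,y)$. Then $|y_j-z|\preceq r$, and
$$V_0^*=w(z)+O^*(r^q/\ell),\qquad V_j^*=w(y_j)+O^*(r^q/\ell+h),$$
$$W_j^*=u(t,y_j)-u(t,z)+O^*(r/\ell).$$
Since $\max_j|y_j-z|\ge cr$, we have $r\preceq|y_{j^*}-z|$, and $W^*_{j^*}$ has the sign of $y_{j^*}-z$.

If $|z-z_0|\ge\ell r$, then $z$ and $y_{j^*}$ lie on the same side of $z_0$, and (A4) gives
$$\ell^{q-1}r^q\preceq|w(y_{j^*})-w(z)|.$$
This dominates the error $O^*(r^q/\ell+h)$. For $q=1$ we use $h\le r/\ell$, and for $q>1$ we use $h=r^{1/H}\le r^q$. Therefore $S=\operatorname{sign}k(t,z)$ whenever $|z-z_0|\ge\ell r$.

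*The inverse map.* The point $z_0$ divides $[-z_n,z_n]$ into at most two intervals, and $w$ is strictly monotone on each. On the interval where $k$ has sign $\pm$, define $\psi^\circ_\pm(w(y))=u(t,y)$, and extend it by constants. If there is only one interval, use the same function for both signs.

On each interval, $|y-y'|^q\preceq|w(y)-w(y')|$. So $\psi_\pm^\circ$ is $1/q$-Hölder with constant $O^*(1)$. If $S$ is correct, or if there is only one interval, then $|\psi_S^\circ(V_0^*)-U(t)|\preceq r$.

Otherwise $|z-z_0|<\ell r$, so that $|V_0^*-w(z_0)|\preceq(\ell r)^q$. Both branches equal $u(t,z_0)$ at $w(z_0)$, so the error is $O^*(\ell r)$.

*Approximation in $\mathcal F$.* Treat the part of each interval within $1/n$ of $z_0$ as one cell. Divide the rest into cells of length at most $n^{-1/5}$ times the minimum of $d$ on the cell. A total of $O(n^{1/5}\log n)$ cells suffices.

The slope of $\psi_\pm^\circ$ is $1/(\sigma k)$. By (A4), it varies by a factor $1+O^*(n^{-1/5})$ over the image of an ordinary cell, and the function changes by $O^*(n^{-1/5})$ there. Linear interpolation thus has error $O^*(n^{-2/5})$. On the exceptional cell the error is $O^*(1/n)$. By the Hölder bound, rounding the knots and values to $n^{-2q}\mathbb Z$ adds $O^*(n^{-2})$. ∎

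*Proof of Theorem 2.* Given $U$, the vector (3.1) is normal with a fixed diagonal covariance. Changing $X$ from $0$ to $x$ moves the mean of $V_j^*$ by at most $\|x\|_\gamma L^{H-\gamma}$, since $\hat V$ is a seminorm. It moves the mean of $W_j^*$ by at most $\|x\|_\gamma(Nh)^\gamma$.

The Hellinger distance between two such normal laws is at most half their standardized mean difference. Hence the densities $p_x$ and $p_0$ of $(U(t),T(t))$ satisfy
$$\Big\{\int(\sqrt{p_x}-\sqrt{p_0})^2\Big\}^{1/2}\le\eta\|x\|_\gamma,\qquad\eta=\ell^2(L^{H-\gamma}h^{-qH}+h^{\gamma-H}).$$
Since $|e_\psi|\le2\ell$, the triangle and Cauchy–Schwarz inequalities give, for every $\psi\in\mathcal F$,

$$|(E_xe_\psi^2)^{1/2}-v_\psi|\le2\ell\eta\|x\|_\gamma,\qquad|E_xe_\psi-E_0e_\psi|\le2\eta\|x\|_\gamma(v_\psi+\ell\eta\|x\|_\gamma).\tag{S.3}$$

Outside a negligible event, no clipping occurs in the first fold. Then $\hat\psi_t$ minimizes $E_nF_\psi$, where $F_\psi=e_\psi^2+2X^ce_\psi$. Put $a_n^2=\ell^2\eta^2+\ell^3n^{-4/5}$. By (S.3), (A5) and $EX(t)=0$,
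$$\tfrac12v_\psi^2-Ca_n^2\le Ee_\psi^2\le2v_\psi^2+Ca_n^2,\qquad2|E(X^ce_\psi)|\le\tfrac18v_\psi^2+Ca_n^2.$$

We also have $|F_\psi|\le8\ell^2$, $EF_\psi^2\le16\ell^2Ee_\psi^2$ and $\log|\mathcal F|\lesssim n^{1/5}\log^3n$. Bernstein's inequality and a union bound show that, outside a negligible event,
$$|(E_n-E)F_\psi|\le\tfrac18v_\psi^2+Ca_n^2$$
for all $\psi$ and all grid points. Consequently,
$$\tfrac14v_\psi^2-Ca_n^2\le E_nF_\psi\le4v_\psi^2+Ca_n^2.$$
Comparing $\hat\psi_t$ with $\psi^*$ yields $v_{\hat\psi_t}+\ell\eta\lesssim\delta_n/\ell$.

For $s\in[t,t+1/L)$,
$$X^\circ(s)-X(s)=e_{\hat\psi_t}+\{U(t)-U^c\}+\{X(t)-X(s)\}.$$
The second term is independent of $X$ and has negligible moments. The third is at most $BL^{-\gamma}\le Bh^Hh^{\gamma-H}\le B\delta_n^2/\ell^8$, and also at most $Bh^H$. Both claims now follow from (S.3), with the spare powers of $\ell$ absorbing the constants. The same decomposition gives

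$$E\|X^\circ-X\|^4\lesssim\ell^2\delta_n^2+o(1).\qquad∎\tag{S.4}$$

### S3. Proofs of Theorems 3 and 4

**Lemma 4.** *Assume (A5)–(A8) and $m\asymp n^{1/(\alpha+2\nu)}$. Run Steps 2 and 3 on independent samples, each of size $n'\asymp n$, with i.i.d. covariates $X_i+e_i$ and without recentering. The law of $e$ may depend on $n$. Suppose that $e$ is independent of $Y$ given $(X,\mathbf Z)$, that $Ee=0$ and $E\|e\|^4\le C$, and that*
$$\|E(e\mid X,\mathbf Z)\|\le\delta^2\Gamma,\qquad E(\langle v,e\rangle^2\mid X,\mathbf Z)\le\delta^2\Gamma\|v\|^2\quad\text{for all }v,$$
*where $E\Gamma^2\le C$ and $\delta^2=o(n^{-1/2})$. Then any minimizer $(\theta^\dagger,\beta^\dagger)$ satisfies*
$$\|\beta^\dagger-\beta_0\|^2=O_p(m^{\alpha+1}/n+m^{2\alpha}\delta^4).$$
*Under (A9), it also satisfies*
$$\theta^\dagger-\theta_0=\mathbf M^{-1}E_n[\{\tau-I(\varepsilon\le0)\}\mathbf Z^*]+o_p(n^{-1/2}).$$

*Proof.* Since $\alpha+2\nu>2\alpha+2>4$, we have $m^\alpha=o(n^{1/2})$ and $m\lesssim n^{1/4-c}$. Put $\varrho=(m/n)^{1/2}+m^{\alpha/2}\delta^2$. Then $\varrho=o(n^{-1/4})$, $m^{\alpha/2}\varrho\to0$ and $m^{\alpha/2}\delta\to0$.

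*The subspace.* The covariance of $X+e$ is within $C\delta^2$ of $\mathcal K$ in operator norm. By the fourth-moment bounds, the sample covariance satisfies $\epsilon_n=\|\hat{\mathcal K}-\mathcal K\|_{op}=O_p(n^{-1/2})$. Condition on a second fold for which $\epsilon_n\lesssim n^{-1/2}=o(\kappa_m)$. Weyl's inequality gives
$$\langle v,\mathcal Kv\rangle\gtrsim m^{-\alpha}\|v\|^2\quad(v\in\mathcal S),\qquad\langle v,\mathcal Kv\rangle\lesssim m^{-\alpha}\|v\|^2\quad(v\perp\mathcal S).$$

Let $\Pi$ be the projection onto $\mathcal S$. For $j\le cm$ with $c$ small, $\hat\kappa_{m+1}\le\kappa_j/2$. The identity
$$(\kappa_j-\hat{\mathcal K})(I-\Pi)\phi_j=(I-\Pi)(\mathcal K-\hat{\mathcal K})\phi_j$$
then gives $\|(I-\Pi)\phi_j\|\le2\epsilon_n/\kappa_j$. Since $n^{-1/2}\asymp m^{-\alpha/2-\nu}$ and $\nu>\alpha/2+1$,

$$\|(I-\Pi)\beta_0\|\lesssim m^{1/2-\nu}+\epsilon_n\sum_{j\le m}j^{\alpha-\nu}\lesssim m^{1/2-\nu},\qquad|\langle(I-\Pi)\beta_0,X\rangle|_2\lesssim(m/n)^{1/2}.\tag{S.5}$$

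Under (A9), the same bounds hold for each $\chi_i$.

*The expected score.* Take a parameter $(\theta,b)$ with $\|b\|\le C$, and a direction $(a,v)$. Write
$$D_0=\mathbf Z^T(\theta-\theta_0)+\langle b-\beta_0,X\rangle,\qquad D=\mathbf Z^Ta+\langle v,X\rangle,\qquad\tilde D=D+\langle v,e\rangle.$$
Let $F$ be the conditional distribution function of $\varepsilon$, and let $F_\Delta=F(D_0+\langle b,e\rangle)-F(D_0)$. The expected directional derivative of the loss is
$$E[\{F(D_0)-\tau\}D]+E(F_\Delta D)+E[\{F(D_0)-\tau\}\langle v,e\rangle]+E(F_\Delta\langle v,e\rangle).$$

Expand $F$ at zero in the first term, and at $D_0$ in the second. In the last three terms, condition on $(X,\mathbf Z)$ and use the hypotheses on $e$. With (A7) and (A8), this gives

$$E[\{I(\varepsilon\le D_0+\langle b,e\rangle)-\tau\}\tilde D]=E(f_0D_0D)+O\{|D_0|_2^2|D|_2+\delta^2(|D|_2+\|v\|)\}.\tag{S.6}$$

*The rate.* Consider directions in $\mathbb R^p\times\mathcal S$ with $|D|_2=R\varrho$, where $R$ is a large constant. For these, $\|v\|\lesssim m^{\alpha/2}R\varrho\to0$ and $|\tilde D|_2\le2R\varrho$.

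Integrate (S.6) along the segment from $(\theta_0,\Pi\beta_0)$ to $(\theta_0+a,\Pi\beta_0+v)$. By (S.5) and $f_0\ge c$, the expected loss increases by at least $(cR^2-CR)\varrho^2$ for large $n$.

The variables $\tilde D$ lie in a linear space of dimension at most $m+p$. Symmetrization and contraction bound the expected supremum of the centered empirical loss difference by $CR\varrho\{(m+p)/n\}^{1/2}\lesssim R\varrho^2$. By convexity, with probability at least $1-C/R$, every minimizer lies inside this sphere. Together with (S.5), this proves the rate. It also shows that $|D_0|_2=O_p(\varrho)$ at the minimizer.

*The linear expansion.* Take $a$ to be the $i$th unit vector and $v=-\Pi\chi_i$. Then
$$|D-Z_i^*|_2\lesssim(m/n)^{1/2},\qquad|\tilde D-Z_i^*|_2\to0,\qquad|\tilde D|_4\le C.$$
The responses have conditional densities, so almost surely at most $m+p$ fitted residuals vanish. The sample maximum of $|\tilde D|$ is $O_p(n^{1/4})$. The subgradient condition therefore gives, at the minimizer,

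$$E_n[\{I(\varepsilon\le D_0+\langle b,e\rangle)-\tau\}\tilde D]=O_p(mn^{-3/4})=o_p(n^{-1/2}).\tag{S.7}$$

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). It concerns a class with envelope $\bar F$, uniform covering numbers at most $(A/\epsilon)^w$ at radius $\epsilon$ times the norm of the envelope, and second moments at most $s^2\le|\bar F|_2^2$. With $\lambda=\log(A|\bar F|_2/s)$, it bounds the expected supremum of $\sqrt n|E_n-E|$ by
$$C\big\{(ws^2\lambda)^{1/2}+w\lambda n^{-1/2}|\max_j\bar F_j|_2\big\}.$$

Apply it to the functions $\{I(\varepsilon\le D_0+\langle b,e\rangle)-I(\varepsilon\le0)\}\tilde D$, with $b\in\mathcal S$, $\|b\|\le C$ and $|D_0|_2\le R\varrho$. The indicators are those of half-spaces, so $w\lesssim m$ with $\bar F=1+|\tilde D|$. The second moments are at most $C|\tilde D|_4^2(R\varrho+\delta)\le n^{-1/4}$ for large $n$. The bound is thus of order $(mn^{-1/4}\log n)^{1/2}+mn^{-1/4}\log n$, which tends to zero.

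Combining this with (S.6) and (S.7) gives
$$E_n[\{\tau-I(\varepsilon\le0)\}\tilde D]=E(f_0D_0D)+o_p(n^{-1/2}).$$
On the left, we may replace $\tilde D$ by $Z_i^*$, because the summands of the difference are centered and have vanishing variance. On the right, replacing $D$ by $Z_i^*$ costs $O_p(\varrho^2)$. By (A9), $E(f_0D_0Z_i^*)$ is the $i$th entry of $\mathbf M(\theta^\dagger-\theta_0)$. The matrix $\mathbf M$ is invertible by (A7) and (A8). ∎

To prove the theorems, condition on the first fold. Put $\mu=E(X^\circ-X)$ and $e=X^\circ-X-\mu$. Theorem 2 and (S.4) verify the hypotheses of Lemma 4 with $\Gamma=CB^2$. A common shift of the curves changes neither $\mathcal S$ nor the fitted slopes. This proves the rate in Theorem 3. Its last statement follows from $m^{\alpha-1}=o(n^{1/2})$.

For the intercept, let the superscript $L$ denote piecewise constant interpolation. Then
$$\hat X_i=X_i+e_i+\bar\zeta,\qquad\bar\zeta=E_n(U^L+X^L-X-e).$$
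The summands are centered, $E\|U^L-U\|^2+E\|X^L-X\|^2\to0$, and $E\langle\beta_0,e\rangle^2\to0$. Thus $\|\bar\zeta\|=O_p(n^{-1/2})$ and $\langle\beta_0,\bar\zeta\rangle=E_n\langle\beta_0,U\rangle+o_p(n^{-1/2})$.

Step 3 returns $\theta^\dagger-\iota\langle\beta^\dagger,\bar\zeta\rangle$, and $\beta^\dagger$ is consistent. Its influence function is therefore
$$\mathbf M^{-1}\{\tau-I(\varepsilon\le0)\}\mathbf Z^*-\iota\langle\beta_0,U\rangle.$$
The two terms are uncorrelated. Averaging over the three folds and applying the central limit theorem proves Theorem 4. The error-free limit is the case $e=0$ of Lemma 4. ∎

### S4. Proof of Theorem 5

*Part (a).* Here $H=1/2$, $\sigma^2=2$ and $K\asymp L^{1/2}$. Put $Q(z)=2u'(z)^2$. Define $\psi_0(Q(z))=u(z)$ for $|z|\le z_n$, and extend $\psi_0$ along its tangents. By (A4), $\psi_0'$ is bounded and Lipschitz with constants $O^*(1)$. Replace Step 1 by
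$$\hat U(t)=\psi_0\big(\hat V[W](t)^2\big).$$

Condition on $X$, and take $t\le1/2$. The other half is identical by reversibility of $G$. Let $(\mathcal H_t)$ be the filtration of $G$, and write
$$Q_t=Q(G(t)),\qquad N_1=\hat V[U](t)^2-Q_t,\qquad N_2=\hat V[W](t)^2-\hat V[U](t)^2.$$
By Itô's formula, $U$ and $Q_t$ are Itô processes whose coefficients have bounded moments of all orders. The quadratic variation of $U$ has density $Q_t$. Also,
$$N_2=\frac LK\sum\{2\nabla U\,\nabla X+(\nabla X)^2\},\qquad|\nabla X|\le B/L.$$
Splitting the increments into drift and martingale parts and using Burkholder's inequality gives, for every fixed $j$,
$$|N_1|_j\lesssim L^{-1/4},\quad|E(N_1\mid\mathcal H_t)|_j\lesssim L^{-1/2},\quad|N_2|_j\lesssim B^2L^{-3/4},\quad|E(N_2\mid\mathcal H_t)|_j\lesssim B^2L^{-1}.$$

A Taylor expansion now yields
$$U(t)-\hat U(t)=-\psi_0'(Q_t)\{N_1-E(N_1\mid\mathcal H_t)\}+R_t,\qquad|R_t|_2\preceq B^4L^{-1/2}.$$
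The leading terms are centered, have variance $O^*(L^{-1/2})$, and are uncorrelated at distances of at least $K/L$. Including the interpolation error, which is at most $B/L$, we obtain
$$E(\langle v,X^\circ-X\rangle^2\mid X)\preceq B^8\|v\|^2/L.$$
Similarly,
$$|E_X\hat U(t)-E_0\hat U(t)|\preceq|E(N_2\mid\mathcal H_t)|_1+|N_2|_2(|N_1|_2+|N_2|_2)\lesssim B^4/L.$$
Finally, $E\|X^\circ-X\|^4\preceq1/L$. Lemma 4 applies with $\delta^2=\ell/L$ and $\Gamma=CB^8$, and the argument for the intercept is unchanged.

*Parts (b) and (c).* Let $J(w)=w+\lambda\log\cosh w$, with $\lambda=1/2$ in (b) and $\lambda=0$ in (c). Let $u$ be $J^{-1}$ minus its known centering constant, which plays no further role. For $\lambda=1/2$ and $w=J^{-1}(z)$,
$$k=-\frac{\lambda\operatorname{sech}^2w}{(1+\lambda\tanh w)^2},$$
so (A4) holds with $z_0=\infty$.

Let $p$ be the density of $(J^{-1}(G(t_l)))_{l=0}^L$. With $\rho=e^{-1/L}$ and $J$ applied coordinatewise,
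$$p(\mathbf w)\propto e^{-\mathcal Q(J(\mathbf w))/2}\prod_lJ'(w_l),\qquad\mathcal Q(\mathbf y)=y_0^2+\sum_{l=1}^L\frac{(y_l-\rho y_{l-1})^2}{1-\rho^2}.$$
Put $L'=L$ in (b) and $L'=1$ in (c). We claim that

$$\int|p(\mathbf w+ia\mathbf 1)|\,d\mathbf w\le\exp(CL'a^2),\tag{S.8}$$

for $0\le a\le c$ in (b), and for all $a$ in (c).

In (c), the integral equals $\exp\{a^2\mathcal Q(\mathbf 1)/2\}$, and $\mathcal Q(\mathbf 1)\le2$.

In (b), $J$ is analytic and $|J'-1|\le1/2$ on the strip $|\operatorname{Im}w|\le\pi/4$. The form $|y_0|^2+L\sum|y_l-y_{l-1}|^2$ dominates $|\mathcal Q|$ on complex vectors and is comparable to $\mathcal Q$ on real vectors, with constants free of $L$. Consequently, the analytic function $\Psi(\zeta)=\log\{p(\mathbf w+\zeta\mathbf 1)/p(\mathbf w)\}$ is bounded by $C\{L+\mathcal Q(J(\mathbf w))\}$ on $|\zeta|\le3/4$. Since $\Psi(0)=0$ and $\Psi'(0)$ is real, Cauchy's estimates give
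$$\operatorname{Re}\Psi(ia)\le Ca^2\{L+\mathcal Q(J(\mathbf w))\},\qquad0\le a\le1/2.$$
Under $p$, the variable $\mathcal Q(J(\mathbf w))$ is $\chi^2_{L+1}$, and (S.8) follows. The same bound shows that $p(\mathbf w+ia\mathbf 1)$ is bounded for small $a$. A fixed number of replicates changes only the constant in (S.8).

We now construct the two models. Let $X=\sum_jj^{-5/2}\xi_j\phi_j$, with the cosine basis, $\phi_1=1$, and independent standard normal $\xi_j$. Let $\mathbf Z=(1,Z_2)^T$, where $Z_2$ is an independent Bernoulli$(1/2)$ variable. Put $Y=\xi_1+\epsilon$, with $\epsilon$ independent of $X$ given $Z_2$.

In the first model, $\epsilon$ has the normal density $\pi_0$ with unit variance and $\tau$th quantile zero. In the second, when $Z_2=1$, it instead has density
$$\pi_1(y)=\pi_0(y)\{1+\omega^{-1}(\sin\omega y-c_\omega)\},\qquad c_\omega=\int\pi_0(y)\sin\omega y\,dy.$$
Here $|c_\omega|\le e^{-\omega^2/2}$. For large $\omega$, these densities are uniformly bounded and Lipschitz. Integration by parts gives
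$$\int_{-\infty}^0\pi_1=\tau-\pi_0(0)\omega^{-2}+O(\omega^{-3}).$$
Both models therefore satisfy (2.1) with $\beta_0=\phi_1$, and their coefficients of $Z_2$ differ by $\omega^{-2}\{1+o(1)\}$. Assumptions (A5)–(A9) hold with fixed constants and $\chi_i=0$.

Reveal all $\xi_j$ with $j\ge2$, which can only increase the total variation distance, and subtract their contribution from $W$. Given $Z_2=1$, the two densities of the remaining data $(y,\mathbf w)$ differ by $\omega^{-1}\operatorname{Im}\mathcal J(y,\mathbf w)$, plus a term of $L_1$ norm at most $|c_\omega|$. Here
$$\mathcal J(y,\mathbf w)=\int\Phi'(\xi)\,\pi_0(y-\xi)\,e^{i\omega(y-\xi)}\,p(\mathbf w-\xi\mathbf 1)\,d\xi.$$
The integrand is analytic and has Gaussian decay in the strip, so we may replace $\xi$ by $\xi-ia$. By (S.8),
$$\iint|\mathcal J|\le\exp(-\omega a+C_1L'a^2).$$

Choose $a=(\log n/L')^{1/2}$ and $\omega=(C_1+2)(L'\log n)^{1/2}$. In (b), $a\to0$ because $L\ge n^c$. The total variation distance is then $O(n^{-2})$ for one subject and $O(n^{-1})$ for the sample. Since $\omega^{-2}\asymp1/(L'\log n)$, both parts follow. ∎
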